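# A short convergence proof for absolute value equations associated with M-matrices and H-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A\in\mathbb{R}^{n\times n}$ have all diagonal entries greater than 1, and let $\langle A\rangle-I$ be an irreducible singular M-matrix, where $\langle A\rangle$ is the comparison matrix of $A$. Guo proved that if $Ax-|x|=b$ has a solution with a negative component, then this solution is unique and the generalized Gauss–Seidel iteration converges to it linearly from every initial vector. We give a short self-contained proof of this theorem. For each initial vector we write down a weighted maximum norm in which every iteration reduces the error by a fixed factor. The reduction follows from the monotonicity and concavity of the scalar functions $a_{ii}\xi-|\xi|$.

*Keywords:* Absolute value equation, Generalized Gauss–Seidel iteration, Weighted maximum norm, Global convergence, Linear convergence

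*2020 MSC:* 65H10, 90C33

## 1. Introduction

This note concerns the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1}$$

with data $A=[a_{ij}]\in\mathbb{R}^{n\times n}$ and $b\in\mathbb{R}^n$. Such equations arise from linear complementarity problems [10] and from piecewise linear models of free-surface flow [3]. For matrices with all $a_{ii}>1$, Edalatpour, Hezari and Salkuyeh [5] proposed a generalized Gauss–Seidel iteration (GGS) and proved its convergence when $\langle A\rangle-I$ is a nonsingular M-matrix. That result is extended to $Ax-B|x|=b$ in [9]. Guo [7] treated the harder case in which $\langle A\rangle-I$ is an irreducible singular M-matrix. His main theorem [7, Theorem 9] says that a solution $x^*$ with a negative component, if there is one, is the only solution, and that GGS converges to it linearly from any initial vector.

The only earlier proof we know of is the one in [7]. It linearizes each step with a diagonal matrix of difference quotients, shows that the iterates are bounded, and uses the bound to keep one quotient away from 1. Besides the Perron–Frobenius theorem, it draws on four results from matrix theory: a perturbation lemma for singular M-matrices, the monotonicity of inversion on nonsingular M-matrices, the inequality $|C^{-1}|\le\langle C\rangle^{-1}$ for nonsingular H-matrices, and a convergence theorem for splittings.

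We prove the full theorem without the linearization, the separate boundedness argument, or any of these four results. In [7] the iterates are confined to a box $|x-x^*|\le cu$, where $u$ is a positive null vector of $\langle A\rangle-I$. Our observation is that if $cu$ is replaced by

$$w=cu-\langle A\rangle^{-1}(|x^*|-x^*),$$

with $c$ large, then the box shrinks by a fixed factor at every iteration. Boundedness, convergence and the linear rate thus come from one estimate, in which the signs of the off-diagonal entries of $A$ play no role.

The other ideas in the proof are known. The use of $u$, and the deduction of uniqueness from convergence, are taken from [7]. Estimating a Gauss–Seidel sweep one component at a time in a maximum norm is classical; see [2, 11] for nonlinear versions. Using concavity to turn one strict inequality into a geometric rate is a standard device for monotone concave operators [4, 8, 12]. We use no theorem from these sources in the proof.

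## 2. Preliminaries

Absolute values and inequalities between vectors or matrices are taken entrywise. In particular, $w>0$ means that every component $w_i$ is positive. For such a vector we put $\|x\|_w=\max_i|x_i|/w_i$, so that $\|x\|_w\le t$ is the same as $|x|\le tw$. The Euclidean norm is written $\|\cdot\|$ and the spectral radius $\rho(\cdot)$.

A singular M-matrix is a matrix $sI-B$ with $B\ge0$ and $s=\rho(B)$. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. As in [7], $M_s$ is the class of irreducible singular M-matrices, and $H_s^+$ is the class of real matrices with positive diagonal whose comparison matrix lies in $M_s$. Thus $A-I\in H_s^+$ means that all $a_{ii}>1$ and $\langle A\rangle-I\in M_s$. This cannot happen for $n=1$, so we take $n\ge2$.

We need one classical fact (see [1]). A proof is included to make the note self-contained.

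**Lemma 1.** *If $M\in M_s$, then $(M+I)^{-1}>0$, and $Mu\ge0$ for some vector $u>0$.*

*Proof.* Write $M=sI-B$ as above. Since $B$ is irreducible, each entry is positive in some power of $B$. Hence for $\varepsilon>0$,

$$(M+\varepsilon I)^{-1}=\sum_{m\ge0}(s+\varepsilon)^{-m-1}B^m>0.$$

Scale $(M+\varepsilon I)^{-1}(1,\dots,1)^T$ to unit length, and let $u$ be a limit point of these vectors as $\varepsilon\to0$. Then $u\ge0$, $u\ne0$ and $Mu\ge0$. From $(M+I)u\ge u$ we get $u\ge(M+I)^{-1}u>0$. □

One may of course take the Perron vector of $B$ for $u$ instead.

## 3. GGS for AVEs associated with M-matrices and H-matrices

Assume that all $a_{ii}>1$. Let $D$, $-E$ and $-F$ be the diagonal, strictly lower triangular and strictly upper triangular parts of $A$. Starting from $x^{(0)}$, GGS [5] determines $x^{(k)}$ from

$$f(x^{(k)})=Ex^{(k)}+Fx^{(k-1)}+b,\qquad k\ge1, \tag{2}$$

where $f(x)=Dx-|x|$. The $i$th component of $f(x)$ is $f_i(x_i)$, with $f_i(\xi)=a_{ii}\xi-|\xi|$. This function has slope $a_{ii}+1$ for $\xi<0$ and slope $a_{ii}-1>0$ for $\xi>0$, so it is a concave, strictly increasing bijection of $\mathbb{R}$. Hence (2) determines $x^{(k)}_1,\dots,x^{(k)}_n$ uniquely, in this order, and every solution of (1) is a fixed point of GGS.

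If $x^*$ solves (1), then the errors $e^{(k)}=x^{(k)}-x^*$ satisfy

$$f(x^{(k)})-f(x^*)=Ee^{(k)}+Fe^{(k-1)}. \tag{3}$$

The following is [7, Theorem 9], with linear convergence stated as a contraction at every step.

**Theorem 2.** *Let $A-I\in H_s^+$, and let $x^*$ be a solution of (1) with at least one negative component. Then (1) has no other solution. Moreover, for each $x^{(0)}\in\mathbb{R}^n$ there are $w>0$ and $q\in(0,1)$ such that the GGS iterates satisfy*

$$\|x^{(k)}-x^*\|_w\le q\,\|x^{(k-1)}-x^*\|_w\qquad\text{for all }k\ge1. \tag{4}$$

*Proof.* Put $N=|E|+|F|$, so that $\langle A\rangle=D-N$. By Lemma 1, $\langle A\rangle^{-1}>0$ and $\langle A\rangle u\ge u$ for some $u>0$. The vector $p=|x^*|-x^*$ is nonnegative and nonzero, so $\langle A\rangle^{-1}p>0$. Choose $c>0$ so large that

$$w=cu-\langle A\rangle^{-1}p>|x^*|+|x^{(0)}|.$$

Since $x^*+w>0$, the vector $h=f(x^*+w)-f(x^*)$ equals $Dw-w+p$. Therefore

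$$h-Nw=\langle A\rangle w+p-w\ge cu-w=\langle A\rangle^{-1}p>0,$$

and we can fix $q\in(0,1)$ with $Nw\le qh$. The concavity of the $f_i$ gives

$$f(x^*)-f(x^*-\tau w)\ \ge\ f(x^*+\tau w)-f(x^*)\ \ge\ \tau h,\qquad 0\le\tau\le1. \tag{5}$$

Suppose that $t=\|e^{(k-1)}\|_w\le1$, which holds for $k=1$ by the choice of $c$. We show by induction on $i$ that $|e^{(k)}_i|\le qtw_i$. The right side of row $i$ of (3) involves only $e^{(k)}_j$ for $j<i$ and $e^{(k-1)}_j$ for $j>i$, and each of these has modulus at most $tw_j$. Thus

$$|f_i(x^{(k)}_i)-f_i(x^*_i)|\le t(Nw)_i\le qth_i.$$

By (5) with $\tau=qt$, it follows that

$$f_i(x^*_i-qtw_i)\le f_i(x^{(k)}_i)\le f_i(x^*_i+qtw_i).$$

As $f_i$ is strictly increasing, $|e^{(k)}_i|\le qtw_i$. Hence $\|e^{(k)}\|_w\le qt\le1$, and (4) follows for all $k$ in turn.

So GGS converges to $x^*$ from every initial vector. Started at a solution of (1), it produces a constant sequence, so that solution must be $x^*$. □

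The M-matrix result [7, Theorem 8] needs no separate convergence proof. There $A-I\in M_s$ and $v^Tb<0$, where $v>0$ and $v^T(A-I)=0$. Under these assumptions (1) is known to have a solution with a negative component [6, 13], a fact that [7] also quotes. Each row of $A-I$ has a negative off-diagonal entry, so Lemma 1 forces its diagonal to be positive. Thus $A-I\in H_s^+$, and Theorem 2 applies.

The asymptotic bound in [7, Theorem 10], which does not depend on $x^{(0)}$, can also be recovered without difference quotients or splitting theorems.

**Corollary 3.** *Under the assumptions of Theorem 2, let $S$ be the diagonal matrix whose $i$th diagonal entry is $-1$ if $x_i^*<0$ and $1$ otherwise, and let $T=(D-S-|E|)^{-1}|F|$. Then for every $x^{(0)}$,*

$$\limsup_{k\to\infty}\|x^{(k)}-x^*\|^{1/k}\le\rho(T)<1.$$

*Proof.* The matrix $L=D-S-|E|$ is lower triangular, with positive diagonal and nonpositive entries elsewhere. Forward substitution shows that $L^{-1}\ge0$, so $T\ge0$. By Theorem 2, for all large $k$ we have $x^{(k)}_i<0$ whenever $x^*_i<0$. For these $k$, the slopes of the $f_i$ and (3) give

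$$(D-S)|e^{(k)}|\le|f(x^{(k)})-f(x^*)|\le|E||e^{(k)}|+|F||e^{(k-1)}|.$$

Hence $|e^{(k)}|\le T|e^{(k-1)}|$. The first inequality follows because $\|T^m\|^{1/m}\to\rho(T)$.

In the notation of the preceding proof, $p=(I-S)|x^*|\le(I-S)w$, so $h\le(D-S)w$. Then $|F|w\le qh-|E|w\le qLw$, and thus $Tw\le qw$. The norm of $T$ induced by $\|\cdot\|_w$ is therefore at most $q$, and $\rho(T)\le q<1$. □

The factor $q$ in (4) depends on $x^{(0)}$, as does the global bound in [7]. The next example shows that this cannot be avoided.

**Example 1.** Take

$$A=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad b=\begin{bmatrix}-2\\-2\end{bmatrix},\qquad x^*=\begin{bmatrix}-1\\-1\end{bmatrix},$$

and let $x^{(0)}=(\alpha,\alpha)^T$ with $\alpha\ge4$. Then $x^{(1)}=(\alpha-2,\alpha-4)^T$, so (4) requires $q\ge1-4/(\alpha+1)$, whatever the weights. In the proof of Theorem 2 we may take $u=(1,1)^T$ and $c=\alpha+4$. This gives $Nw=w=(\alpha+2)u$ and $h=(\alpha+4)u$, so $q=1-2/(\alpha+4)$ is admissible. In this example the proof therefore yields the correct order of $1-q$ as $\alpha\to\infty$.

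Finally, the proof of Theorem 2 used only the bound $tw_j$ for each error on the right side of (3), whether or not that component had already been updated. The theorem therefore holds, with the same $w$ and $q$, if the components are updated in a different order in each sweep. It also holds for the Jacobi variant $f(x^{(k)})=(E+F)x^{(k-1)}+b$.
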